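# The Optimal Coherence and Restricted Isometry Constants of Row-Sparse Sensing Matrices for a Gaussian Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much incoherence each non-zero entry of an optimized sensing matrix can buy. For a Gaussian dictionary with $L$ atoms, we show that the best sensing matrix with $M$ rows and $\kappa$ non-zero entries per row gives an equivalent dictionary of mutual coherence
$$(1+o(1))\sqrt{\frac{2}{M}\log\frac{L^2}{M\kappa}},$$
when $M$ is polynomial in $L$ and $2\le\kappa\le L^{1-\varepsilon}$. We also determine the optimal restricted isometry constant of every fixed order $K$. For $K\ge3$ it has a phase transition at $M\kappa=L^{2K/(K+1)}$, above which minimizing the coherence also minimizes this constant. A polynomial-time algorithm approaches these values simultaneously. No other structure applied with the same number of arithmetic operations does better, even a sparse matrix combined with a learned base matrix.

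**Keywords:** Compressive sensing, sparse sensing matrix, mutual coherence, restricted isometry constant, linear circuit.

## 1. Introduction

In compressive sensing (CS), a signal $x\in\mathbb R^N$ that is sparse in a dictionary $\bar\Psi\in\mathbb R^{N\times L}$ is observed through $y=\bar\Phi x$, where $\bar\Phi\in\mathbb R^{M\times N}$ is the *sensing matrix*. Recovery guarantees are usually expressed through the mutual coherence or the restricted isometry constants of the *equivalent dictionary* $\bar\Phi\bar\Psi$.

Following Elad [2], many authors have adapted $\bar\Phi$ to the dictionary in order to lower the coherence [3, 4]. The resulting matrices are dense and costly to apply. Hong, Li, Zhu and Li [1] therefore optimize over matrices $\bar\Phi=\Phi A$, where $\Phi$ has at most $\kappa$ non-zero entries per row and $A$ is a fast *base matrix*. They prove that their algorithm converges to a stationary point, and they find experimentally that a small $\kappa$ already improves on random sensing. They also propose learning $A$ as a product of Givens rotations, and they leave open the restricted isometry properties of optimized matrices.

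These works concern how to search for a good design. We ask instead for the value of the best one: *how small can the coherence be for a given $\kappa$, and is row sparsity the best use of that many operations?* We answer this for Gaussian dictionaries, the synthetic model used in [1, 4]. Our contributions are the following.

- We find the optimal coherence and the optimal restricted isometry constant of each fixed order, including the leading constant. For highly overcomplete dictionaries, the result also covers the dense design problem of [2].
- We give a polynomial-time construction that comes within any prescribed factor $1+\varepsilon$ of the global optimum.
- We prove the matching lower bound for all linear circuits of the same size. It rests on a lower-tail estimate for the restricted isometry constants of Gaussian matrices.

Section 2 fixes notation and reviews earlier bounds. Section 3 states the main result. Section 4 presents the algorithm, and Section 5 gives the lower bound. Section 6 concludes. The longer proofs are in the appendices.

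## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $G_S$ for the principal submatrix of $G$ on $S$. Limits are taken as $L\to\infty$, and $f\lesssim g$ means $f\le L^{o(1)}g$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $L^{-\omega(1)}$.

### 2.1. Mutual Coherence and Restricted Isometry Constants

Let $\hat Y$ be the matrix $Y\in\mathbb R^{M\times L}$ with its columns scaled to unit length. Define
$$\delta_K(Y)=\max_{|S|=K}\big\|(\hat Y^{\mathrm T}\hat Y)_S-I\big\|,$$
with $\delta_K(Y)=\infty$ if $Y$ has a zero column. The mutual coherence is $\mu(Y)=\delta_2(Y)$, and
$$\mu(Y)\le\delta_K(Y)\le(K-1)\mu(Y).\tag{1}$$
The second inequality is the usual reason for treating coherence as a substitute for $\delta_K$.

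### 2.2. Known Bounds

Every $Y$ obeys the Welch bound $\mu(Y)\ge\sqrt{(L-M)/(M(L-1))}$ [6]. A Gaussian $Y$ has $\mu(Y)\sim2\sqrt{\log L/M}$ [7, 8]. The extreme eigenvalues of principal minors of Wishart matrices are studied in [9, 10]. These results describe sensing matrices chosen independently of the dictionary.

Much less is known once the sensing matrix may depend on the dictionary. Chen and Peng [5] show that an invertible preconditioner strictly reduces the coherence of almost every dictionary. The algorithms in [1, 4] come with convergence guarantees, but not with bounds on the distance from the optimal value. We know of no earlier result that locates the optimum between the Welch bound and the random value.

## 3. Optimal Performance of Structured Sparse Sensing Matrices

Let $\bar\Psi$ have independent $\mathcal N(0,1)$ entries, and let $A$ be a fixed orthogonal matrix, such as the identity or the DCT. Then $\Psi=A\bar\Psi$ is again standard Gaussian, and the equivalent dictionary is $\Phi\Psi$. We assume, for fixed $c>0$, $0<a\le1$ and $0\le b<1$, that
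$$2M\le N\le(1-c)L,\qquad M=L^{a+o(1)},\tag{2}$$
$$2\le\kappa\le N,\qquad \kappa=L^{b+o(1)}.\tag{3}$$

Let $\mathcal S_\kappa$ be the set of $M\times N$ matrices with at most $\kappa$ non-zero entries per row. To compare it with other structures, let $\mathcal C_D$ be the set of $M\times N$ matrices computed by a *linear circuit* with at most $D$ gates. Each gate forms an arbitrary real linear combination of two inputs or earlier gates, and each output is an input or a gate. Then $\mathcal S_\kappa\subset\mathcal C_{M\kappa}$. A matrix in $\mathcal S_\kappa$ times $g$ Givens rotations belongs to $\mathcal C_{M\kappa+2g}$.

For $0\le d\le2$, put
$$\gamma_K(d)=\min\Big\{2(K-1)^2(2-d),\ \ 4(K-1)\Big(1-\frac dK\Big)\Big\}.$$

**Theorem 1 (Optimal design).** *Assume (2) and (3), fix $K\ge2$, and let $d=a+b$. Then*
$$\frac{M}{\log L}\,\inf_{\Phi\in\mathcal S_\kappa}\delta_K(\Phi\Psi)^2\ \longrightarrow\ \gamma_K(d)\quad\text{in probability.}$$
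*The limit is the same if $\mathcal S_\kappa$ is replaced by $\mathcal C_D$ with $M\kappa\le D\le M\kappa L^{o(1)}$.*

Since $\gamma_K$ is continuous, Theorem 1 follows from Theorems 2 and 4 below. Write $\delta_K^\star=\inf_{\Phi\in\mathcal S_\kappa}\delta_K(\Phi\Psi)$ and $\mu^\star=\delta_2^\star$. Comparing the two terms in $\gamma_K$ gives the following.

**Corollary 1.** *Under (2) and (3), the following hold in probability.*

- *The optimal coherence satisfies $\mu^\star\sim\sqrt{(2/M)\log(L^2/(M\kappa))}$.*
- *If $K\ge3$ and $d\ge 2K/(K+1)$, then $\delta_K^\star\sim(K-1)\mu^\star$. By (1), every design with asymptotically optimal coherence then has asymptotically optimal $\delta_K$.*
- *If $K\ge3$ and $d<2K/(K+1)$, then $\delta_K^\star/((K-1)\mu^\star)$ has a limit strictly below one.*

An unoptimized matrix with orthonormal rows has the limit $\gamma_K(0)=4(K-1)$. The lower bound for this follows from Theorem 3 with $\Sigma=I/M$ and $\tau\downarrow0$. The upper bound follows from the tail estimate (A.2), applied without freezing, and a union bound. The table compares the limits of $M\delta_K^2/\log L$ when $M$ is proportional to $L$.

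| Sensing matrix | $K=2$ | $K=3$ | $K=10$ |
|---|---|---|---|
| unoptimized | $4$ | $8$ | $36$ |
| optimal, $\kappa=2$ | $2$ | $16/3$ | $32.4$ |
| optimal, $\kappa=L^{0.5}$ | $1$ | $4$ | $30.6$ |
| optimal, $\kappa=L^{0.9}$ | $0.2$ | $0.8$ | $16.2$ |

In this proportional regime, two entries per row already reduce the coherence by a factor $\sqrt2$. Jointly learning a base matrix of $O(N\log N)$ Givens rotations changes none of the optimal limits. By Theorem 4, coming within a constant factor of the Welch bound takes $L^{2-o(1)}$ operations, whatever the structure.

In every regime, below the phase transition, optimization multiplies $\delta_K$ only by $\sqrt{1-d/K}$. The gain thus fades as the order grows. Finally, if $N=L^{b+o(1)}$ with $b<1$, we may take $\kappa=N$, and Theorem 1 gives the optimum over all sensing matrices.

## 4. Proposed Algorithm for Approaching the Optimum

### 4.1. Proposed Algorithm

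Let $\psi_1,\dots,\psi_N\in\mathbb R^L$ be the rows of $\Psi$. Most rows of our sensing matrix simply select a row of $\Psi$. As these rows arrive, we split the off-diagonal part of their Gram matrix into a target $T$ and an excess $\Delta$. The remaining rows are then chosen to cancel $\Delta$.

Using a target Gram matrix follows [1, 2]. We build ours by freezing entries once a constraint becomes tight, a device familiar from Beck's algorithmic local lemma [11].

Fix $0<\tau<a+b$. For $S\subset\{1,\dots,L\}$, define the energy
$$\mathcal E(S)=\frac1{2M}\sum_{\{i,j\}\subset S}T(i,j)^2,$$
where the sum is over unordered pairs of distinct indices. Call $S$ *saturated* if $2\le|S|\le K$ and $\mathcal E(S)\ge(|S|-\tau)\log L$.

> **Algorithm 1: Designing a Row-Sparse Sensing Matrix**
>
> **Initialization:** $M_1=\lceil M/\log L\rceil$, $M_0=M-M_1$, $s=\lfloor\kappa/2\rfloor$, and $T=\Delta=0\in\mathbb R^{L\times L}$. No pair is frozen.
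>
> 1. For $m=1,\dots,M_0$:
>    - For all $i\ne j$, add $\psi_m(i)\psi_m(j)$ to $\Delta(i,j)$ if $\{i,j\}$ is frozen, and to $T(i,j)$ otherwise.
>    - Freeze every pair that lies in a saturated set.
> 2. Set $B=(I-\Delta/M_1)^{1/2}-I$ if $\|\Delta\|\le M_1$, and $B=0$ otherwise.
> 3. Take $\lfloor(N-M)/s\rfloor$ fixed disjoint sets $J_r\subset\{M+1,\dots,N\}$ of size $s$, and let $H_r=\Psi(J_r,:)$. Assign a fixed index $r(m)$ to each $M_0<m\le M$, using each index at most $2s$ times.
> 4. Start from $\Phi=[\,I_M\ \ 0\,]$. For $M_0<m\le M$, set $\Phi(m,J_{r(m)})=s^{-1}(H_{r(m)}B\psi_m)^{\mathrm T}$.
>
> **Output:** $\Phi$.

Step 3 is possible because $s\le N-M$, so that $2s\lfloor(N-M)/s\rfloor\ge N-M\ge M$. Each row has at most $s+1\le\kappa$ non-zero entries. For fixed $K$, the cost is $O(ML^K)$ operations plus one $L\times L$ matrix square root.

### 4.2. Performance Analysis

The first lemma says that the target is good and the excess is small. We write $x_+=\max(x,0)$.

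**Lemma 1.** *W.h.p. the following hold after Step 1.*

- *(P1) $\|T_S\|^2\le4(k-1)(1-\tau/k)M\log L+4M$ whenever $2\le|S|=k\le K$.*
- *(P2) $\|\Delta\|_F^2\lesssim ML^\tau$.*
- *(P3) $\|\Delta\|^2\lesssim ML^{(\tau-1)_+}$.*

The second lemma says that the last $M_1$ rows cancel the excess.

**Lemma 2.** *W.h.p. $\|\Phi\|_F^2=(1+o(1))M$, and the columns $y_i$ of $Y=\Phi\Psi$ satisfy*
$$\min_i\|y_i\|^2\ge(1-o(1))M,\qquad \max_{i\ne j}|\langle y_i,y_j\rangle-T(i,j)|=O(\sqrt M).$$

These lemmas are proved in Appendices A and B.

**Theorem 2 (Achievability).** *Assume (2) and (3), and fix $K\ge2$ and $0<\tau<a+b$. W.h.p. the output $\Phi\in\mathcal S_\kappa$ of Algorithm 1 satisfies*
$$\delta_k(\Phi\Psi)^2\le(\gamma_k(\tau)+o(1))\frac{\log L}{M}\qquad\text{for all }2\le k\le K.$$

*Proof.* Lemma 2 gives
$$\delta_k(Y)\le\frac{\max_{|S|=k}\|T_S\|+O(\sqrt M)}{(1-o(1))M}.$$
With (P1), this yields the second term of $\gamma_k(\tau)$. The case $k=2$ and (1) yield the first. ∎

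The penalty $\|\Phi\|_F^2$, which [1] uses to control the sparse representation error, is asymptotically the same for our matrix as for one with orthonormal rows.

## 5. A Lower Bound for All Fast Sensing Matrices

A circuit with $D$ gates offers only $\exp(O(D\log L))$ essentially different matrices. It therefore suffices to show that a fixed matrix succeeds with far smaller probability. Its rows need not be orthonormal, so we must allow a general covariance $\Sigma$.

**Theorem 3 (Lower tail).** *Let $M=L^{a+o(1)}$ with $0<a\le1$. Fix $K\ge2$, $0<\tau<1+a$ and $0<\gamma<\gamma_K(\tau)$, and put $\delta=\sqrt{\gamma\log L/M}$. Let $\Sigma\succeq0$ be an $M\times M$ matrix with*
$$\operatorname{tr}\Sigma=1,\qquad\|\Sigma\|_F\le M^{-1/2}\log L.\tag{4}$$
*Let $\mathcal A_\Sigma$ be the set of $X\in\mathbb R^{M\times L}$ with $\|X\|\le3\sqrt L$ such that $G=X^{\mathrm T}\Sigma X$ obeys*
$$\sum_{i\ne j}v_iv_jG(i,j)\le\delta\sum_iv_i^2G(i,i)+\frac1L\tag{5}$$
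*for all $v\in\{0,\pm1\}^L$ with at most $K$ non-zero entries. For large $L$, uniformly in $\Sigma$, the standard Gaussian measure of $\mathcal A_\Sigma$ is at most $\exp(-L^\tau)$.*

The proof is in Appendix C. The exponent has a random graph analogue. The probability that $G(L,p)$ has no $K$-clique is $\exp(-\Theta(\min_{2\le r\le K}L^rp^{\binom r2}))$ for $p\le1/2$ [12]. The two terms of $\gamma_K$ correspond to $r=2$ and $r=K$: a design either removes all large inner products or only breaks up their cliques.

Gram entries are dependent, so that result does not apply here. We instead use Talagrand's transportation inequality [13] to couple a Gaussian matrix with a nearby member of $\mathcal A_\Sigma$, and show that a planted clique survives the perturbation on average. Such cliques also appear in the second-moment argument of [9]. Our cancellation between the two signs of a column is in the spirit of the two-point inequality of Chakrabarti and Regev [15].

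**Theorem 4 (Converse).** *Assume (2), and let $M\le D\le L^{d+o(1)}$ with $d<1+a$. Fix $K\ge2$ and $0<\gamma<\gamma_K(d)$. W.h.p. every $\Phi\in\mathcal C_D$ satisfies $\delta_K(\Phi\Psi)^2>\gamma\log L/M$.*

The proof is in Appendix D. Both the wiring and the coefficients of the circuit may depend on $\Psi$.

## 6. Conclusions

For a Gaussian dictionary of given size and a given number of measurements, the best coherence and the best restricted isometry constants of fixed order are determined by the number of operations spent on sensing. Row-sparse matrices attain these limits, and near-optimal ones can be found in polynomial time.

The results are first-order asymptotics and do not predict performance at small sizes. They also do not decide whether the alternating algorithm of [1] reaches the optimum. Other open cases are growing $K$, budgets of $ML^{1-o(1)}$ operations, and structured dictionaries, for which the choice of base matrix can matter.

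## Appendix A. Proof of Lemma 1

Let $\Omega_0$ be the event that all entries of $\Psi$ are at most $\log L$ in absolute value. It holds w.o.p.

**Show (P1).** On $\Omega_0$, one step changes $\sqrt{\mathcal E(S)}$ by at most $KM^{-1/2}\log^2L$ when $|S|\le K$. No set is saturated initially, since $\tau<2$, and the energy of a saturated set never changes again. Hence, at all times,
$$\mathcal E(S)\le(|S|-\tau)\log L+1\qquad(2\le|S|\le K).\tag{A.1}$$
The $k$ eigenvalues of $T_S$ sum to zero, so
$$\|T_S\|^2\le(1-1/k)\|T_S\|_F^2=4(1-1/k)M\mathcal E(S).$$
This proves (P1).

**Show (P2).** From now on, $\mathcal E$ denotes the final energy. We claim that, for fixed real $x$ and sets $U$ of bounded size,
$$\mathbb P(\mathcal E(U)\ge x\log L)\le L^{-x+o(1)}.\tag{A.2}$$
Let $g=(T(i,j)/\sqrt M)_{\{i,j\}\subset U}$, so that $\mathcal E(U)=\|g\|^2/2$. Take $\|\theta\|\le\log L$. Step $m$ adds to $\langle\theta,g\rangle$ a quadratic form $\psi_m^{\mathrm T}Q\psi_m$. Here $Q$ is determined by the past, $\operatorname{tr}Q=0$, and $\|Q\|_F^2\le\|\theta\|^2/(2M)$. The conditional exponential moment of this form is
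$$\det(I-2Q)^{-1/2}\le\exp\big((1+o(1))\|Q\|_F^2\big).$$
Thus $\mathbb Ee^{\langle\theta,g\rangle}\le e^{(1+o(1))\|\theta\|^2/2}$. Chernoff's bound on an arbitrarily fine fixed net of the unit sphere gives (A.2).

By (A.2), the expected number of saturated sets is at most $\sum_{k=2}^KL^kL^{-(k-\tau)+o(1)}$. So w.h.p. the number of frozen pairs is $\lesssim L^\tau$. For $i\ne j$,
$$\Delta(i,j)=\sum_{m\le M_0}\psi_m(i)\psi_m(j)-T(i,j).$$
Bernstein's inequality and (P1) bound all these entries by $L^{o(1)}\sqrt M$. This proves (P2).

**Show (P3).** Let $n_i$ be the number of saturated sets containing $i$. Fix $q$ and take such sets $S_1,\dots,S_q$, with repetitions allowed. Put
$$U_0=\{i\},\qquad U_j=U_{j-1}\cup S_j,\qquad I_j=U_{j-1}\cap S_j.$$
Counting pairs gives $\mathcal E(U_j)-\mathcal E(U_{j-1})\ge\mathcal E(S_j)-\mathcal E(I_j)$. Use (A.1) if $|I_j|\ge2$, and $\mathcal E(I_j)=0$ if $|I_j|=1$. In both cases, on $\Omega_0$,
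$$\mathcal E(U_j)-\mathcal E(U_{j-1})\ge\big(|U_j|-|U_{j-1}|-(\tau-1)_+\big)\log L-1.$$
Therefore $\mathcal E(U_q)\ge(|U_q|-1-q(\tau-1)_+)\log L-q$.

There are at most $L^{k-1}$ possible unions of size $k$, and each arises from a bounded number of tuples. So (A.2) gives
$$\mathbb E[n_i^q\mathbf 1_{\Omega_0}]\le L^{q(\tau-1)_++o(1)}.$$
Markov's inequality and a union bound give $\max_in_i\le L^{(\tau-1)_++2/q}$ w.h.p. Since $q$ is arbitrary, the graph of frozen pairs w.h.p. has maximum degree at most some deterministic $\nu=L^{(\tau-1)_++o(1)}$. Note that $\nu\le M$, because $(\tau-1)_+<a$.

Now $\Delta=\sum_m\Lambda_mA_m\Lambda_m$, where $\Lambda_m=\operatorname{diag}(\psi_m)$ and $A_m$ is the adjacency matrix of the pairs frozen before step $m$. Replace $A_m$ by zero if its maximum degree exceeds $\nu$. Replace each entry of $\Lambda_m$ by zero if it exceeds $\log L$ in absolute value. W.h.p. this changes nothing.

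The modified summands are martingale differences of norm at most $\nu\log^2L$. By sign symmetry, their conditional second moments are diagonal, with entries at most $\nu$. The matrix Freedman inequality [17] bounds the probability that their sum has norm at least $x$ by
$$2L\exp\Big(-\frac{x^2/2}{M\nu+x\nu\log^2L/3}\Big).$$
Taking $x=\sqrt{M\nu}\log^4L$ proves (P3). ∎

## Appendix B. Proof of Lemma 2

The first $M_0$ rows alone give the bound on $\|y_i\|$, by chi-square concentration. Condition on these rows, and assume (P2) and (P3). We use the inequality $|\sqrt{1-x}-1|\le|x|$ on $[-1,1]$, together with
$$(\tau-1)_+<a,\qquad \tau-a<b,\qquad (\tau-1)_+\le b.$$
They show that $\|\Delta\|\le M_1$ and that, for some fixed $\varepsilon>0$,
$$\|B\|^2\le L^{-\varepsilon},\qquad\|B\|_F^2\le sL^{-\varepsilon},\qquad M\|B\|^2\lesssim s.\tag{B.1}$$
The entries added to a row in Step 4 have expected squared norm $\|B\|_F^2/s\le L^{-\varepsilon}$. Markov's inequality gives the claim on $\|\Phi\|_F$.

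For $m>M_0$ we have $Y(m,i)=\langle\psi_m,c_i+f_{r(m),i}\rangle$, where
$$c_i=(I+B)e_i,\qquad f_{r,i}=B(s^{-1}H_r^{\mathrm T}H_r-I)e_i.$$
By construction, $\|c_i\|\le2$ and $M_1\langle c_i,c_j\rangle=-\Delta(i,j)$ for $i\ne j$.

The vector $f_{r,i}$ is the average of $s$ independent copies of $\zeta_i=B(h(i)h-e_i)$, where $h\in\mathbb R^L$ is standard Gaussian. Direct computation gives
$$\mathbb E\zeta_i=0,\qquad\operatorname{Cov}\zeta_i\preceq2B^2,\qquad\mathbb E\|\zeta_i\|^4=O(\|B\|_F^4),$$
and $\mathbb E\langle\zeta_i,\zeta_j\rangle=B^2(i,j)$ for $i\ne j$.

By Gaussian hypercontractivity [19], a polynomial $P$ of degree at most four in independent Gaussians satisfies $|P|\le(\log L)^3\,\mathbb E|P|$ w.o.p. Since $\mathbb E\|f_{r,i}\|^2\le2L^{-\varepsilon}$, all $\|f_{r,i}\|$ are at most one w.o.p.

Let $m_r\le2s$ be the number of rows assigned to $r$. The vectors $\psi_m$ with $M_0<m\le M$ are independent of all the $H_r$. Conditionally on the $H_r$, Bernstein's inequality shows that w.h.p., for all $i\ne j$,
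$$\sum_{m>M_0}Y(m,i)Y(m,j)=-\Delta(i,j)+R_{ij}+O\big(\sqrt{M_1\log L}\big),\tag{B.2}$$
where
$$R_{ij}=\sum_rm_r\big(\langle c_i,f_{r,j}\rangle+\langle f_{r,i},c_j\rangle+\langle f_{r,i},f_{r,j}\rangle\big).$$

By (B.1), $|\mathbb ER_{ij}|\le M\|B\|^2/s\lesssim1$. Each of the first two inner products has variance at most $8\|B\|^2/s$. Expand the third as a double sum over the $s$ copies. Terms with two distinct copies are uncorrelated unless they use the same unordered pair. Treating these separately from the diagonal terms gives
$$\operatorname{Var}\langle f_{r,i},f_{r,j}\rangle=O\Big(\frac{\|B^2\|_F^2}{s^2}+\frac{\|B\|_F^4}{s^3}\Big)=O\Big(\frac{L^{-2\varepsilon}}s\Big).$$
The $H_r$ are independent and $\sum_rm_r^2\le2sM$, so $\operatorname{Var}R_{ij}=O(ML^{-\varepsilon})$. Hypercontractivity gives $\max_{i\ne j}|R_{ij}|\le\sqrt M$ w.o.p.

The first $M_0$ rows contribute $T(i,j)+\Delta(i,j)$ to $\langle y_i,y_j\rangle$. Adding (B.2) and using $M_1\log L=O(M)$ completes the proof. ∎

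## Appendix C. Proof of Theorem 3

We use the triangular form of Talagrand's inequality [13, 14]:

> Let $\mathcal A\subset\mathbb R^n$ have Gaussian measure at least $e^{-D}$, and let $w$ be standard Gaussian. There is a random $x\in\mathcal A$ with $\mathbb E\|x-w\|^2\le2D$ such that each $x(i)$ is a function of $w(1),\dots,w(i)$.

Here $x$ is the image of $w$ under the Knothe–Rosenblatt map onto the Gaussian measure conditioned on $\mathcal A$.

In this appendix, put $D=L^\tau$ and $D_0=\min(D,L)$. Suppose that $\mathcal A_\Sigma$ has measure at least $e^{-D}$ along a sequence $L\to\infty$. Choose $\beta$ with $\gamma<2(K-1)^2\beta<\gamma_K(\tau)$, and set
$$t=\sqrt{2\beta\log L},\qquad p=\mathbb P\big(\mathcal N(0,1)\in[t,t+1]\big)=L^{-\beta+o(1)},\qquad N_r=L^rp^{\binom r2}.$$
The concave function $r-\beta\binom r2$ exceeds $\tau$ at $r=2$ and at $r=K$. Also $\tau<1+a$ and $a>0$. Hence $\lambda=L^\eta$, for a small fixed $\eta>0$, satisfies
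$$N_r\ge\lambda^8D\quad(2\le r\le K),\qquad MD_0\ge\lambda^8D.\tag{C.1}$$

**Step 1: The coupling.** By rotation invariance, assume $\Sigma$ is diagonal. Call row $m$ *heavy* if $\Sigma(m,m)>\lambda/M$, and *light* otherwise. There are at most $M/\lambda$ heavy rows, and their total weight is at most $M\|\Sigma\|_F^2/\lambda\lesssim1/\lambda$. The restriction $\Gamma$ of $\Sigma$ to the light rows therefore satisfies
$$\operatorname{tr}\Gamma=1-o(1),\qquad\|\Gamma\|\le\lambda/M,\qquad\|\Gamma\|_F\lesssim M^{-1/2}.$$

Couple a standard Gaussian matrix $W$ with $X\in\mathcal A_\Sigma$. Order the coordinates with all heavy rows first, followed by the light parts of columns $1,\dots,L$. Let $w_i$ and $x_i$ be the light parts of the $i$th columns of $W$ and $X$, and put $z_i=x_i-w_i$. Then
$$\mathbb E\sum_i\|z_i\|^2\le2D,\qquad G(i,j)=P(i,j)+\langle\Gamma x_i,x_j\rangle,$$
where $P\succeq0$ depends only on the heavy rows of $W$. Since $\|X\|\le3\sqrt L$,
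$$\operatorname{tr}P\lesssim L/\lambda,\qquad\|P\|_F\lesssim L/\sqrt M.\tag{C.2}$$

Put
$$\chi_i=\mathbf 1\{\|z_i\|^2\le M/\lambda^2\},\qquad\tilde x_i=\chi_ix_i,\qquad\hat w_i=w_i/\|w_i\|.$$
Call an index set *regular* if $|\langle\hat w_i,\hat w_j\rangle|\le M^{-1/2}\log L$ for all distinct $i,j$ in it. By Gaussian concentration, w.o.p. all index sets are regular and, uniformly in $i$ and $j$,
$$\|w_i\|^2=(1+o(1))M,\qquad\langle\Gamma w_i,w_j\rangle=\mathbf 1_{i=j}+o(1).$$
Since $\chi_i\|\Gamma^{1/2}z_i\|^2\le1/\lambda$, on this event
$$\langle\Gamma\tilde x_i,\tilde x_i\rangle\le1+o(1),\qquad\langle\Gamma\tilde x_i,w_j\rangle=\chi_i\big(\mathbf 1_{i=j}+o(1)\big),\qquad\|\Gamma\tilde x_i\|^2\le\frac{2\lambda}M.\tag{C.3}$$
For $i<j$, the vector $w_j$ is independent of $\tilde x_i$. So w.o.p. we also have
$$|\langle\Gamma\tilde x_i,w_j\rangle|\le\sqrt{2\lambda/M}\,\log L\qquad(i<j).\tag{C.4}$$
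Every integrand below has second moment $L^{O(1)}$. The failure of these events thus contributes $L^{-\omega(1)}$, and we omit such terms.

**Step 2: Planting a clique.** Let $n=\lfloor L/K\rfloor$ and $V_k=\{(k-1)n+1,\dots,kn\}$. Let $\mathcal F_l$ be generated by the heavy rows of $W$ and the $w_i$ with $i\le ln$.

Let $\mathcal U_l$ be the set of tuples $u=((i_k,\epsilon_k))_{k\le l}$ with $i_k\in V_k$ and $\epsilon_k=\pm1$. Write $w_{u,k}=\epsilon_kw_{i_k}$, and likewise $\hat w_{u,k}$, $z_{u,k}$ and $\tilde x_{u,k}$. Write $\chi_{u,k}=\chi_{i_k}$.

Let $w$ be a fresh standard Gaussian vector. For a regular set $I$ with $|I|\le2K$, the vector $(\langle\hat w_i,w\rangle)_{i\in I}$ is Gaussian, with covariance within $O(M^{-1/2}\log L)$ of the identity. Comparing densities gives, for any signs $\epsilon_i$,
$$\mathbb P_w\big(\epsilon_i\langle\hat w_i,w\rangle\in[t,t+1]\ \text{ for all }i\in I\big)=\big(1+O(M^{-1/2}\log^2L)\big)p^{|I|}.\tag{C.5}$$

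Suppose the indices of $u\in\mathcal U_l$ form a regular set. Let $h_u$ be the density, relative to Gaussian measure, of $w$ conditioned on $\langle\hat w_{u,k},w\rangle\in[t,t+1]$ for all $k\le l$. If they do not, let $h_u\equiv1$. Define
$$F_u=\prod_{k=2}^lh_{u|_{k-1}}(w_{u,k}),\qquad\widetilde{\mathbb E}f=\mathbb E\operatorname*{avg}_{u\in\mathcal U_K}F_uf(u),$$
where $u|_{k-1}$ consists of the first $k-1$ entries of $u$.

The $k$th factor has conditional mean one given $\mathcal F_{k-1}$, so $\widetilde{\mathbb E}$ is the expectation under a probability measure. If $f$ is $\mathcal F_l$-measurable and depends only on $u|_l$, then $\mathcal U_K$ may be replaced by $\mathcal U_l$. If $f$ is $\mathcal F_0$-measurable, then $F_u$ may be dropped.

**Step 3: Second moments.** Suppose $v,v'\in\mathcal U_l$ share exactly $r$ indices, and the union of their indices is regular. By (C.5), for either choice of each sign,
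$$\mathbb E_w\,h_v(\pm w)h_{v'}(\pm w)\ \begin{cases}\le2p^{-r},&r\ge0,\\=1+O(M^{-1/2}\log^2L),&r=0.\end{cases}\tag{C.6}$$

Integrate $F_vF_{v'}$ one block at a time, starting from the last and retaining the indicator that the remaining indices are regular. A block with different indices contributes a factor one. A block with a shared index, preceded by $j$ shared indices, contributes at most $2p^{-j}$. A fraction $O(L^{-r})$ of all pairs share $r$ indices, so
$$\mathbb E\operatorname*{avg}_{v,v'\in\mathcal U_l}F_vF_{v'}\,\mathbf 1\{v,v'\text{ share exactly }r\text{ indices}\}\lesssim1/N_r.\tag{C.7}$$

For $k\le l$, let $\pi_{k,l}(i)=\operatorname{avg}_{v\in\mathcal U_l}F_v\mathbf 1\{i_k=i\}$. Since $N_1=L$, (C.1) and (C.7) give
$$\mathbb E\|\pi_{k,l}\|^2\lesssim1/D_0.\tag{C.8}$$
By Markov's inequality and (C.1), $\mathbb E\sum_i(1-\chi_i)\le2D\lambda^2/M\le2D_0\lambda^{-6}$. The Cauchy–Schwarz inequality now gives
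$$\widetilde{\mathbb E}(1-\chi_{u,k})=\mathbb E\sum_i\pi_{k,K}(i)(1-\chi_i)\lesssim\lambda^{-3}.\tag{C.9}$$

**Step 4: The planted correlations survive.** We show that, for $k<l$,
$$\widetilde{\mathbb E}\langle\Gamma\tilde x_{u,k},\tilde x_{u,l}\rangle=(1+o(1))\,t/\sqrt M.\tag{C.10}$$
Split the second vector into three terms:
$$\tilde x_{u,l}=w_{u,l}-(1-\chi_{u,l})w_{u,l}+\chi_{u,l}z_{u,l}.$$

*First term.* Let $v=u|_{l-1}$ have regular indices. The vector $\mathbb E_w[h_v(w)w]$ lies in the span of the $\hat w_{v,j}$, and its inner product with each of them lies in $[t,t+1]$. It therefore equals $\sum_{j<l}(t+O(1))\hat w_{v,j}$. The vector $\tilde x_{u,k}$ is $\mathcal F_{l-1}$-measurable. By (C.3) and (C.9), this term contributes $(1+o(1))t/\sqrt M$.

*Second term.* By (C.4) and (C.9), its contribution has absolute value $\lesssim\lambda^{-5/2}/\sqrt M$.

*Third term.* Define the $\mathcal F_{l-1}$-measurable functions
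$$h_v^-(w)=\tfrac12\big(h_v(w)-h_v(-w)\big),\qquad q(w)=\operatorname*{avg}_{v\in\mathcal U_{l-1}}F_v\,h_v^-(w)\,\Gamma\tilde x_{v,k}.$$
Averaging over $\epsilon_l$ shows that the contribution equals $n^{-1}\mathbb E\sum_{i\in V_l}\langle q(w_i),\chi_iz_i\rangle$. Each $w_i$ with $i\in V_l$ is independent of $\mathcal F_{l-1}$. By Cauchy–Schwarz, the square of the contribution is at most
$$\frac{2D}n\,\mathbb E\|q(w)\|^2=\frac{2D}n\,\mathbb E\operatorname*{avg}_{v,v'}F_vF_{v'}\,\mathbb E_w[h_v^-h_{v'}^-]\,\langle\Gamma\tilde x_{v,k},\Gamma\tilde x_{v',k}\rangle.\tag{C.11}$$

Consider pairs sharing $r$ indices, where $1\le r\le l-1$. By (C.3), (C.6), (C.7) and (C.1), they contribute to (C.11) an amount
$$\lesssim\frac DL\cdot\frac{p^{-r}}{N_r}\cdot\frac\lambda M=\frac{\lambda D}{MN_{r+1}}\le\frac{\lambda^{-7}}M.$$

For pairs sharing no index, the four leading terms from (C.6) cancel, so $|\mathbb E_w[h_v^-h_{v'}^-]|\lesssim M^{-1/2}$. With $\pi=\pi_{k,l-1}$, the bound $\|X\|\le3\sqrt L$ gives
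$$\sum_{i,j}\pi(i)\pi(j)\,|\langle\Gamma x_i,\Gamma x_j\rangle|\le\|\pi\|^2\cdot9L\|\Gamma^2\|_F\lesssim\|\pi\|^2L\lambda M^{-3/2}.$$
By (C.8) and (C.1), these pairs contribute $\lesssim\lambda D/(M^2D_0)\le\lambda^{-7}/M$. The third term is therefore $o(M^{-1/2})$, and (C.10) follows.

**Step 5: The contradiction.** Apply (5) to the vector $\sum_k\chi_{u,k}\epsilon_ke_{i_k}$. This gives
$$2\sum_{k<l}\Big(\chi_{u,k}\chi_{u,l}\epsilon_k\epsilon_lP(i_k,i_l)+\langle\Gamma\tilde x_{u,k},\tilde x_{u,l}\rangle\Big)\le\delta\sum_k\Big(P(i_k,i_k)+\langle\Gamma\tilde x_{u,k},\tilde x_{u,k}\rangle\Big)+\frac1L.$$
The matrix $P$ is $\mathcal F_0$-measurable, so sign symmetry and (C.2) give
$$\widetilde{\mathbb E}\,\epsilon_k\epsilon_lP(i_k,i_l)=0,\qquad\widetilde{\mathbb E}P(i_k,i_l)^2\lesssim1/M,\qquad\widetilde{\mathbb E}P(i_k,i_k)=o(1).$$
By (C.9) and Cauchy–Schwarz, inserting $\chi_{u,k}\chi_{u,l}$ changes the first of these by $o(M^{-1/2})$.

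Take $\widetilde{\mathbb E}$ of both sides of the inequality. By (C.3) and (C.10),
$$K(K-1)\,t/\sqrt M\le(1+o(1))K\delta.$$
Hence $2(K-1)^2\beta\le\gamma$, contrary to the choice of $\beta$. ∎

## Appendix D. Proof of Theorem 4

Choose $\tau\in(d,1+a)$ with $\gamma<\gamma_K(\tau)$, and put $\delta=\sqrt{\gamma\log L/M}$.

**Step 1: A good design satisfies (4).** The singular values of an $N\times n$ standard Gaussian matrix with $n\ge N$ lie within $\sqrt N+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [18, Corollary 5.35]. Take $x=c\sqrt L/8$ and a sufficiently small constant $\theta\in(0,c/2)$. There are at most $\exp(\theta L\log(e/\theta))$ column sets $J$ with $|J|\ge(1-\theta)L$. A union bound shows that w.h.p.
$$\|\Psi\|\le3\sqrt L,\qquad\Psi(:,J)\Psi(:,J)^{\mathrm T}\succeq\frac{c^2L}{64}I\quad\text{for all such }J.\tag{D.1}$$

Assume (D.1). Suppose $\|\Phi\|_F=1$ and $Y=\Phi\Psi$ has $\delta_K(Y)\le\delta$. Since $\|Y\|_F^2\le9L$, the set $J=\{i:\|y_i\|^2\le9/\theta\}$ has at least $(1-\theta)L$ elements. Using $\mu(Y)\le\delta$, we get
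$$\frac{c^2L}{64}\|\Phi\Phi^{\mathrm T}\|_F\le\|Y(:,J)Y(:,J)^{\mathrm T}\|_F=\|Y(:,J)^{\mathrm T}Y(:,J)\|_F\le\frac9\theta\sqrt{L+L^2\delta^2}.$$
So $\Phi\Phi^{\mathrm T}$ satisfies (4) for large $L$.

Let $\mathcal K$ be the deterministic set of scalar multiples $\Phi$ of members of $\mathcal C_D$ for which $\Phi\Phi^{\mathrm T}$ satisfies (4). Since $\delta_K$ is scale invariant, it remains to rule out the members of $\mathcal K$.

**Step 2: Counting circuits.** We use the following Warren-type bound [16, Theorem 6.2.1]: $m$ real polynomials of degree at most $k$ in $n$ variables, with $m\ge n\ge2$, have at most $(50km/n)^n$ sign patterns.

There are at most $(N+D)^{2D+M}$ wirings. For a fixed wiring, the entries of a scalar multiple $\Phi$ of the computed matrix are polynomials of degree at most $D+1$ in $2D+1$ variables. Apply the bound to the polynomials $\Phi(i,j)-hL^{-5}$ for all $i,j$ and all integers $|h|\le L^5$. Over all wirings, this gives $\exp(O(D\log L))$ patterns.

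Two members of $\mathcal K$ with the same pattern differ by at most $L^{-4}$ in Frobenius norm. Thus $\mathcal K$ has an $L^{-4}$-net $\mathcal K'\subset\mathcal K$ of size $\exp(O(D\log L))$.

**Step 3: The union bound.** For $\Phi'\in\mathcal K'$, take a singular value decomposition $\Phi'=U\Sigma^{1/2}V$, where $V$ has $M$ orthonormal rows. Then $\Sigma$ satisfies (4), the matrix $X=V\Psi$ is standard Gaussian, and $\Phi'\Psi$ has Gram matrix $X^{\mathrm T}\Sigma X$.

Assume (D.1), and suppose some $\Phi\in\mathcal K$ has $\delta_K(\Phi\Psi)\le\delta$. The Gram matrix of $\Phi\Psi$ then satisfies (5) even without the term $1/L$. Passing to the nearest $\Phi'\in\mathcal K'$ changes each Gram entry by at most $18L^{-3}$. Hence $X\in\mathcal A_\Sigma$ for that net point. By Theorem 3, the probability that this happens for some net point is at most
$$\exp\big(O(D\log L)-L^\tau\big)\longrightarrow0.\qquad∎$$
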